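# A SHORT PROOF OF THE OPTIMALITY OF PRE-SMOOTHED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Bandwidth selection, likelihood cross-validation, integrated square error, martingale

AMS Subject Classifications: Primary 62G07, Secondary 62G20

## ABSTRACT

Marron's theorem on pre-smoothed cross-validation concerns a density which is bounded, positive on the validation interval, and not too smooth. It identifies the split-sample log likelihood, after centering and scaling, with a weighted mean integrated square error, to first order along bandwidths satisfying $h\to0$ and $nh/\log n\to\infty$. A short, self-contained proof is given, consisting of uniform consistency, Taylor's theorem and two variance bounds. Differentiability of the density is relaxed to continuity. The argument is then made uniform over intervals of such bandwidths, so that the maximizer of the likelihood over such an interval is asymptotically optimal.

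## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations with unknown density $f$. For a kernel $K$ and a bandwidth $h>0$, put $K_h(u)=h^{-1}K(u/h)$ and

$$\hat f_n(y,h)=\frac1n\sum_{i=1}^nK_h(y-X_i).$$

The best bandwidth depends on the unknown smoothness of $f$. Habbema, Hermans and van den Broek (1974) suggested choosing it by a cross-validated likelihood, and Schuster and Gregory (1978) gave a split-sample version. Hall (1982a) found that restricting the validation points to an interval introduces a harmful endpoint term. Marron (n.d.) removed this term by thinning the validation points with a smooth probability $q$. His main theorem states that, if $f$ is not too smooth, the resulting criterion is equivalent to the mean integrated square error with weight $q/f$.

His proof expands the logarithm at each validation point. The linear term is a double sum, which is cut into four pieces by a Hájek projection. The quadratic term needs a limit theorem for the average square error, for whose proof the reader is referred to the strong approximation argument of Hall (1982b).

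Other tools have appeared since. Marron (1986) and Marron and Härdle (1986) compare random and mean square errors without strong approximation, and Marron (1985, 1987) proves optimality for modified likelihoods. Lerasle, Magalhães and Reynaud-Bouret (2016) control integrated square error through an exponential inequality for degenerate U-statistics. The works closest in method to this one are those of van der Laan, Dudoit and Keles (2004), who treat likelihood cross-validation under Kullback-Leibler loss by conditioning on the training sample, and Hall (1984), who applies martingales to integrated square error.

Here these last two ideas are combined, and the logarithm is expanded only *after* averaging over the validation sample. The dependence of the linear term on $h$ then has a deterministic bound. The quadratic term is exactly the integrated square error, whose variance is bounded by adding one observation at a time. No projection, U-statistic inequality or theorem on average square error is needed, and no result of the papers above is assumed.

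Sections 2 and 3 give the definitions and assumptions. Section 4 states Marron's theorem and a version uniform in $h$, both for bandwidths with $h\to0$ and $nh/\log n\to\infty$. Remarks follow in section 5, and the proofs in sections 6 and 7.

## 2. PRE-SMOOTHED CROSS-VALIDATION

Fix an integer $k\ge2$ and an interval $[a,b]$. The kernel and the thinning function are required to satisfy:

(2.1) $K$ is symmetric and compactly supported, and has a bounded derivative;

(2.2) $\int K=1$, and $\int u^iK(u)\,du=0$ for $1\le i<k$;

(2.3) $q:\mathbb R\to[0,1]$ has $k$ continuous derivatives, vanishes outside $[a,b]$, and is not identically zero.

Let $Y_1,\ldots,Y_n$ be a second sample from $f$. Each index $j$ is placed in a set $A$ with conditional probability $q(Y_j)$. The pairs $(Y_j,1_{\{j\in A\}})$ are independent of each other and of $X=(X_1,\ldots,X_n)$. Define

$$\hat L(h)=\prod_{j\in A}\hat f_n(Y_j,h),\qquad CV(h)=-\frac2n\log\hat L(h),$$

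with $CV(h)=\infty$ if $\hat L(h)\le0$. The criterion will be centered at

$$T_n=-\frac2n\sum_{j\in A}\log f(Y_j)-\frac2n\sum_{i=1}^n\Big(q(X_i)-\int qf\Big).$$

Since $T_n$ is free of $h$, it has no effect on the choice of bandwidth.

## 3. MEASURES OF ERROR AND SMOOTHNESS

The first assumption on the density is:

(3.1) $f$ is bounded on $\mathbb R$, and is positive and continuous at every point of $[a,b]$.

Thus the weight $w=q/f$, taken to be zero outside $[a,b]$, is bounded. Write $\langle g_1,g_2\rangle=\int g_1g_2w$ and $\|g\|^2=\langle g,g\rangle$. The integrated square error, its mean, and the integrated square bias are

$$D(h)=\|\hat f_n(\cdot,h)-f\|^2,\qquad M(h)=ED(h),\qquad s_f(h)=\|E\hat f_n(\cdot,h)-f\|^2 .$$

Marron's condition that $f$ be not too smooth is:

(3.2) $h^{-k}s_f(h)\to\infty$ as $h\to0$.

## 4. OPTIMALITY THEOREMS

The following is theorem 1 of Marron (n.d.), under weaker assumptions.

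**Theorem 1:** *Assume (2.1)-(2.3), (3.1) and (3.2). For every nonrandom sequence $h=h(n)$ with $h\to0$ and $nh/\log n\to\infty$,*

$$CV(h)-T_n=M(h)+o_p(M(h)).$$

A conclusion about the selected bandwidth requires uniformity. Consider nonrandom intervals

$$H_n=[\alpha_n,\beta_n],\qquad \alpha_n\le\beta_n\to0,\qquad n\alpha_n/\log n\to\infty. \tag{4.1}$$

**Theorem 2:** *Assume (2.1)-(2.3), (3.1), (3.2) and (4.1). Then*

$$\sup_{h\in H_n}\frac{|CV(h)-T_n-M(h)|}{M(h)}\to0\quad\text{in probability}. \tag{4.2}$$

*If $\hat h$ is a measurable maximizer of $\hat L$ over $H_n$, then*

$$\frac{M(\hat h)}{\inf_{H_n}M}\to1\quad\text{and}\quad\frac{D(\hat h)}{\inf_{H_n}D}\to1\quad\text{in probability}.$$

## 5. REMARKS

**Remark 5.1:** Two conventions of Marron's proof are made explicit here. The bandwidth conditions of theorem 1 are those imposed in his section 7. The function $q$ is smooth across $a$ and $b$, as his expansion (7.2) requires. His proof treats one bandwidth sequence at a time, and theorem 2 supplies the passage to $\hat h$. Nothing is claimed about maximization over all $h>0$.

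**Remark 5.2:** Marron assumes that $f'$ has bounded variation. This gives $s_f(h)=O(h^2)$, so (3.2) forces $k>2$ and rules out nonnegative kernels. Under (3.1) they are allowed. Suppose that $K\ge0$, $q(x_0)>0$, and $f(x)=f(x_0)+|x-x_0|^\nu$ near $x_0$, where $0<\nu<1/2$. For $|v|\le1$ and small $h$, the bias at $x_0+hv$ is

$$h^\nu\Big(\int K(u)|v+u|^\nu du-|v|^\nu\Big).$$

The bracket is continuous in $v$ and positive at $0$. Hence $s_f(h)$ is at least a positive multiple of $h^{2\nu+1}$, and (3.2) holds with $k=2$.

**Remark 5.3:** In theorem 1, condition (3.2) serves only to absorb the error $O(h^k)$ in (6.6) below. That error never arises for the corrected criterion $CV(h)+2\int q\hat f_n$. A correction of this kind underlies the modified likelihood of Marron (1985).

## 6. PROOF OF THEOREM 1

The estimates are stated for all $h\in H_n$, so that section 7 can use them too. For theorem 1, take $H_n=\{h(n)\}$. Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $f,K,q,k,a,b$. The argument $h$ is usually dropped. For $y\in[a,b]$, put

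$$\Delta(y)=\frac{\hat f_n(y)-f(y)}{f(y)},\qquad Z_i(y)=\frac{K_h(y-X_i)-EK_h(y-X_i)}n .$$

**Step 1: Standard facts.** By (3.1) and compactness, as $h\to0$,

$$E\hat f_n(y)=\int K(u)f(y+hu)\,du\to f(y),$$

$$nh\operatorname{var}\hat f_n(y)=\int K(u)^2f(y+hu)\,du-h\,(E\hat f_n(y))^2\to f(y)\int K^2,$$

uniformly on $[a,b]$. Thus $M=s_f(h)+(nh)^{-1}(\int q\int K^2+o(1))$. With (3.2), this gives, uniformly on $H_n$,

$$M\to0,\qquad (nh)^{-1}\le CM,\qquad h^k=o(M). \tag{6.1}$$

Next recall Bernstein's inequality (compare Freedman (1975)). Let $d_1,\ldots,d_n$ be martingale differences with $|d_i|\le B$ and conditional variances at most $V/n$, where $B$ and $V$ are constants. Then, for $t>0$,

$$P\Big(\Big|\sum d_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{4V+2Bt}\Big). \tag{6.2}$$

Indeed, take $\lambda=t/(2V+Bt)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $E\exp(\pm\lambda\sum d_i)\le e^{\lambda^2V}\le e^{\lambda t/2}$, and Markov's inequality applies.

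This yields the familiar uniform consistency statement (compare Silverman (1978)):

$$\delta_n=\sup_{h\in H_n}\ \sup_{y\in[a,b]}|\Delta(y)|\to0\quad\text{in probability}. \tag{6.3}$$

To check it, fix $0<\epsilon<1$. Taking $B=V=C/(nh)$ in (6.2) gives $P(|\sum Z_i(y)|\ge\epsilon)\le2e^{-c\epsilon^2n\alpha_n}$. By (4.1), the sum of these bounds over a grid in $[a,b]\times H_n$ with mesh $n^{-3}$ and $O(n^6)$ points tends to zero. The derivatives of $K_h(y-x)$ in $y$ and $h$ are bounded by $Ch^{-2}\le Cn^2$, so moving to the nearest grid point changes $\sum Z_i(y)$ by $O(1/n)$. Since the bias tends uniformly to zero and $\min_{[a,b]}f>0$, (6.3) follows.

**Step 2: Averaging over the validation sample.** The event $G=\{\delta_n\le1/2\}$ depends only on $X$, and on it all factors of $\hat L$ are positive. Let $\xi_j=\log(1+\Delta(Y_j))$ if $G$ occurs and $j\in A$, and let $\xi_j=0$ otherwise. Put

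$$R=\frac1n\sum_{j=1}^n\big(\xi_j-E(\xi_j\mid X)\big).$$

For $|t|\le1/2$,

$$|\log(1+t)|\le2|t|,\qquad|\log(1+t)-t+t^2/2|\le|t|^3 .$$

Given $X$, the $\xi_j$ are independent and identically distributed. Since $\int\Delta^2qf=D$, the first inequality gives

$$|\xi_j|\le1,\qquad E(\xi_j^2\mid X)\le4D,\qquad ER^2\le4M/n. \tag{6.4}$$

The second gives, on $G$,

$$E(\xi_j\mid X)=\int qf\log(1+\Delta)=\int q\hat f_n-\int qf-\frac D2+\theta\delta_nD,\qquad|\theta|\le1. \tag{6.5}$$

By (2.2) and Taylor's theorem for $q$,

$$\int q\hat f_n=\frac1n\sum_{i=1}^n\int K(u)q(X_i+hu)\,du=\frac1n\sum_{i=1}^nq(X_i)+O(h^k), \tag{6.6}$$

with a nonrandom bound on the remainder. On $G$,

$$CV=-\frac2n\sum_{j\in A}\log f(Y_j)-2E(\xi_1\mid X)-2R .$$

Substituting (6.5) and (6.6) gives

$$|CV-T_n-D|\le2|R|+2\delta_nD+Ch^k\qquad\text{on }G. \tag{6.7}$$

**Step 3: The variance of $D$.** For every nonrandom $g$ with $\|g\|<\infty$,

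$$\|Z_i\|^2\le CM/n,\qquad E\langle g,Z_i\rangle^2\le C\|g\|^2/n^2. \tag{6.8}$$

The first bound follows from $\sup_x\|K_h(\cdot-x)\|^2\le C/h$ and (6.1). For the second, $n\langle g,Z_i\rangle$ is the centered version of $\langle g,K_h(\cdot-X_i)\rangle$. By the Cauchy-Schwarz inequality and the boundedness of $f$ and $w$,

$$E\langle g,K_h(\cdot-X_i)\rangle^2\le\Big(\int|K|\Big)\iint|K_h(y-x)|\,g(y)^2w(y)^2f(x)\,dx\,dy\le C\|g\|^2 .$$

Now build up the error one observation at a time:

$$S_i=E\hat f_n-f+Z_1+\cdots+Z_i,\qquad N_i=\|S_i\|^2-E\|S_i\|^2 .$$

Then $N_0=0$ and $N_n=D-M$. Because $Z_i$ is centered and independent of $X_1,\ldots,X_{i-1}$, the numbers $E\|S_i\|^2$ increase to $E\|S_n\|^2=M$, and

$$d_i=N_i-N_{i-1}=2\langle S_{i-1},Z_i\rangle+\|Z_i\|^2-E\|Z_i\|^2$$

are martingale differences. Applying (6.8) conditionally, with $g=S_{i-1}$, gives

$$E(d_i^2\mid X_1,\ldots,X_{i-1})\le C(\|S_{i-1}\|^2+M^2)/n^2. \tag{6.9}$$

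Since $M\le1$, it follows that

$$E(D-M)^2=\sum_{i=1}^nEd_i^2\le CM/n. \tag{6.10}$$

**Conclusion.** By (6.1), $M/n\le ChM^2=o(M^2)$. So (6.4), (6.10) and Chebyshev's inequality show that $R$ and $D-M$ are both $o_p(M)$. By (6.1) and (6.3), the right side of (6.7) is then $o_p(M)$, and $P(G)\to1$. This proves theorem 1. ∎

## 7. PROOF OF THEOREM 2

The plan is to use (6.2) in place of Chebyshev's inequality. Fix $0<\epsilon<1$ and put $\gamma=1/(k+1)$. By (6.1), for all $h\in H_n$,

$$nM\ge c\max(h^{-1},nh^k)\ge cn^\gamma. \tag{7.1}$$

Fix $h$, and stop the martingale $N_i$ when it first leaves $[-\epsilon M,\epsilon M]$. The stopped martingale has differences

$$d_i^*=d_i\,1\{|N_l|\le\epsilon M\text{ for all }l<i\}.$$

When the indicator equals one, $\|S_{i-1}\|^2\le2M$. So, by the first bound in (6.8) and by (6.9), the $d_i^*$ satisfy the conditions of (6.2) with $B=CMn^{-1/2}$ and $V=CM/n$. If $|D-M|>\epsilon M$, the martingale has left the interval, and hence $|\sum d_i^*|>\epsilon M$. Therefore

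$$P(|D-M|>\epsilon M)\le2\exp\big(-c\epsilon^2\min(nM,n^{1/2})\big)\le2\exp(-c\epsilon^2n^\gamma). \tag{7.2}$$

On the event $\{D\le2M\}$, (6.4) allows (6.2) to be applied to $R$, given $X$, with $B=2/n$ and $V=8M/n$. Thus

$$P(|R|>\epsilon M,\ D\le2M)\le2\exp(-\epsilon^2nM/36)\le2\exp(-c\epsilon^2n^\gamma). \tag{7.3}$$

Take a grid in $H_n$ with mesh $n^{-5}$ and $O(n^5)$ points. By (7.2) and (7.3), with probability tending to one, $|D-M|+|R|\le2\epsilon M$ at every grid point.

For $h\in H_n$, one has $|\hat f_n|\le Cn$ and $|\partial\hat f_n/\partial h|\le Cn^2$. Hence $D$ and its mean $M$ are Lipschitz in $h$ with constant $Cn^3$. The same holds for $R$, because $\hat f_n\ge f/2$ on $[a,b]$ when $G$ occurs, and $R=0$ otherwise. Moving to the nearest grid point therefore changes $D$, $M$ and $R$ by $O(n^{-2})$, which is $o(\inf_{H_n}M)$ by (7.1). As $\epsilon$ was arbitrary,

$$\sup_{h\in H_n}\frac{|D-M|+|R|}{M}\to0\quad\text{in probability}. \tag{7.4}$$

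Together with (6.1), (6.3) and (6.7), this proves (4.2).

Finally, let $\eta_n$ be the supremum in (4.2). When $\eta_n<1$, every $h\in H_n$ satisfies

$$(1-\eta_n)M(\hat h)\le CV(\hat h)-T_n\le CV(h)-T_n\le(1+\eta_n)M(h).$$

Hence $M(\hat h)/\inf_{H_n}M\to1$ in probability. By (7.4), the same is true with $D$ in place of $M$. ∎

## ACKNOWLEDGEMENT

The estimator, condition (3.2), theorem 1 and the Taylor expansion of $q$ in (6.6) are due to Marron (n.d.). The conditioning in step 2 and (7.3) follows van der Laan, Dudoit and Keles (2004). Step 3 is a second-moment form of the martingale approach of Hall (1984). Bounds like the second one in (6.8) are standard and appear, for example, in Lerasle, Magalhães and Reynaud-Bouret (2016). The stopping and grid devices are classical.

## REFERENCES

FREEDMAN, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100-118.

HABBEMA, J.D.F., HERMANS, J. and van den BROEK, K. (1974). A stepwise discrimination analysis program using density estimation. *Compstat 1974*, 101-110. Vienna: Physica Verlag.

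HALL, P. (1982a). Cross-validation in density estimation. *Biometrika* **69**, 383-390.

HALL, P. (1982b). Limit theorems for stochastic measures of the accuracy of density estimators. *Stochastic Process. Appl.* **13**, 11-25.

HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1-16.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. *High Dimensional Probability VII*. Birkhäuser. arXiv:1511.02112.

MARRON, J.S. (n.d.). Smoothness independent optimal estimation of a not too smooth density. Manuscript, University of North Carolina at Chapel Hill.

MARRON, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13**, 1011-1023.

MARRON, J.S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* **19**, 1-13.

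MARRON, J.S. (1987). A comparison of cross-validation techniques in density estimation. *Ann. Statist.* **15**, 152-162.

MARRON, J.S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20**, 91-113.

SCHUSTER, E.F. and GREGORY, G.G. (1978). Choosing the shape factor(s) when estimating a density. *Inst. Math. Statist. Bull.* **7**, 292.

SILVERMAN, B.W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6**, 177-184.

van der LAAN, M.J., DUDOIT, S. and KELES, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* **3**, Article 4.
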